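# Annealing Can Tune Two Learning Rates, but Not Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Attia and Koren (2025) showed that annealing makes stochastic gradient descent robust to a mistuned learning rate: if the rate is known only up to a factor $P$, a decaying schedule loses only a factor $O(\sqrt{\log P})$ in stochastic convex optimization. We determine how far this extends to $k$ parameter groups, each with its own mistuned learning rate and its own schedule. For every $k\ge2$, non-increasing schedules lose a factor $\Omega(\sqrt P)$, the same as fixed stepsizes with averaging. For two groups, a schedule whose two rates oscillate in opposite phase reduces the loss to $O(\log^{5/2}P)$. For three groups every schedule loses polynomially, and the optimal loss is $P^{1/4+o(1)}$. For general $k$, the optimal exponent lies between $\frac12-\frac1{2^{k-1}}$ and $\frac12-\frac1{2^{k-1}+4}$. The lower bounds use smooth convex objectives whose dimension depends only on $k$.

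## 1 Introduction

Stochastic Gradient Descent (SGD) is often run with several learning rates, for example one per layer (You et al., 2017; Howard and Ruder, 2018). This is where tuning is most expensive. A grid search grows exponentially with the number of rates, so each axis of the grid must be coarse.

For a single learning rate, Attia and Koren (2025) showed that annealing compensates for a coarse grid. On a bounded convex domain, overestimating the stepsize by a factor $\rho$ multiplies the error by only $O(\rho^{1/5})$ under cosine annealing, and by $O(\sqrt p\,\rho^{1/(2p+1)})$ under polynomial decay of degree $p$. If $\rho\le P$, the choice $p\approx\log P$ gives $O(\sqrt{\log P})$. The reason is that a decaying stepsize eventually passes through the right scale, and the smaller steps that follow do little harm.

For an objective that is a sum over parameter groups, this argument applies to each group separately. One might therefore hope that a single annealed run tunes all learning rates at once. We show that coupling between the groups prevents this, and that the best remedy depends sharply on the number of groups.

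### 1.1 Summary of contributions

Each of $k$ groups follows its own predetermined schedule, multiplied by an unknown factor $\rho_i\in[1,P]$. The *price* of a schedule is its worst-case error after $T$ steps, divided by the tuned rate $DG/\sqrt T$. For large $T$, and with constants depending on $k$, the best prices are as follows.

| Groups | Non-increasing schedules | Arbitrary schedules |
|---|---|---|
| $k=1$ (Attia and Koren) | $O(\sqrt{\log P})$ | $O(\sqrt{\log P})$ |
| $k=2$ | $\Theta(\sqrt P)$ | $O(\log^{5/2}P)$ |
| $k=3$ | $\Theta(\sqrt P)$ | $P^{1/4+o(1)}$, with a matching lower bound |
| $k\ge4$ | $\Theta(\sqrt P)$ | $\Omega\big(P^{\frac12-\frac1{2^{k-1}}}\big)$ and $O\big(P^{\frac12-\frac1{2^{k-1}+4}}\big)$ |

- **Lower bounds (Theorem 1).** A guarantee $O(\rho^\alpha DG/\sqrt T)$ with $\rho=\max_i\rho_i$ requires $\alpha\ge\frac12-2^{1-k}$, even if only one group is mistuned. For non-increasing schedules it requires $\alpha\ge\frac12$.
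- **Two groups (Theorem 2).** An explicit non-monotone schedule has polylogarithmic price.
- **Three or more groups (Theorem 3).** Explicit schedules match the exponent of the lower bound for $k=3$. For general $k$, they show that the optimal exponent is $\frac12-(1+o_k(1))2^{1-k}$.

### 1.2 Overview of approach and key ideas

The hard objectives are narrow valleys that widen away from the minimizer. Descending a valley requires all groups to move together. When the stepsize of one group is too large, its noise keeps the iterate on the walls, where the gradient pushes the *other* groups away from the minimizer. Repairing this damage takes another joint descent. The stepsizes of that descent may in turn be too large under a different hypothesis about which group is mistuned.

The question is whether this chain of repairs can end. We model it by a one-player game with $k$ timers of length $L$, and show that the threshold for winning is $L=2^{k-2}$. For the lower bound, we make an arbitrary schedule play many copies of the losing game in parallel. For the upper bounds, we convert winning plays, and refinements of them, into schedules. The analysis compares each iterate with an earlier one and tracks the displacement of each group separately.

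### 1.3 Additional related work

**Per-coordinate and adaptive stepsizes.** Streeter and McMahan (2010), Cheng et al. (2019) and Jiang et al. (2024) show that one stepsize shared by all coordinates can be polynomially worse than per-coordinate methods such as AdaGrad (Duchi et al., 2011). These are the closest lower bounds we know. They do not cover a separate time-varying schedule for each group, and Theorem 2 shows that this freedom matters. Carmon and Hinder (2024) study the information-theoretic cost of unknown problem parameters for general algorithms.

**Last iterates and schedules.** Comparing the last iterate with earlier ones goes back to Shamir and Zhang (2013). Our building block is linear decay, analyzed by Zamani and Glineur (2025), Liu and Zhou (2024) and Defazio et al. (2024). Last-iterate lower bounds for scalar schedules appear in Harvey et al. (2019) and Kornowski and Shamir (2026). Smith (2017) and Loshchilov and Hutter (2017) proposed cyclical scalar schedules. Noise-driven drift toward the wider part of a valley is familiar from work on implicit regularization (Blanc et al., 2020), and we use a convex version of it.

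## 2 Preliminaries

### 2.1 Problem setup

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$ be a product of compact convex sets in Euclidean spaces, and write $x=(x^1,\dots,x^k)$. An *instance* consists of such a domain, a starting point $x_1$, a convex function $f$ with minimizer $x^\star\in\mathcal X$, and an oracle $g$ with $\mathbb E g(x)\in\partial f(x)$. We assume
$$\operatorname{diam}\mathcal X_i\le1,\qquad \mathbb E\|g^i(x)\|^2\le1\qquad\text{for all }i\text{ and }x .$$
This is a normalization. General bounds $D_i,G_i$ can be loosened until all products $D_iG_i$ equal a common value $DG$. We then measure errors in units of $DG$ and the stepsizes of group $i$ in units of $D_i/G_i$. The tuned stepsize and the tuned error are both of order $1/\sqrt T$.

**SGD with parameter groups.** A *schedule* is an array $\eta\in[0,1]^{T\times k}$, so its entries may be as large as $\sqrt T$ times the tuned stepsize. It is *non-increasing* if $\eta_{t+1,i}\le\eta_{t,i}$ for all $t,i$. Under misspecification $\rho\in[1,P]^k$, the update is
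$$x^i_{t+1}=\Pi_{\mathcal X_i}\big(x^i_t-\rho_i\eta_{t,i}\,g^i(x_t)\big).$$

**Robustness to stepsize misspecification.** The price of $\eta$ is $\sqrt T\sup\mathbb E[f(x_{T+1})-f(x^\star)]$, where the supremum is over instances and $\rho\in[1,P]^k$. Let $V_k(P)$ be the upper limit, as $T\to\infty$, of the infimum of the price over schedules. Schedules may depend on $P$ and $T$. All our bounds hold for every sufficiently large $T$. We write $u_+=\max\{u,0\}$, and compare vectors coordinatewise.

### 2.2 Convergence analysis of a single stage

A *stage* with base $a\in\mathbb R^k_{>0}$ consists of $n$ steps. In step $s$, the actual stepsize of group $i$, including the factor $\rho_i$, is $a_ih_s$, where $h_s=(n+1-s)/n$. Put
$$\|x\|_a^2=\sum_i\|x^i\|^2/a_i,\qquad |a|=\sum_ia_i .$$

**Lemma 1.** *Let $z\in\mathcal X$ be a random point. If $z$ is determined before a step $x_t\mapsto x_{t+1}$ with multiplier $h_s$, then*
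$$\mathbb E\|x_{t+1}-z\|_a^2\le\mathbb E\|x_t-z\|_a^2+2h_s\,\mathbb E[f(z)-f(x_t)]+|a|.\tag{1}$$
*If $z$ is determined before the stage, then the input and output of the stage satisfy*
$$\mathbb E[f(x_{\rm out})-f(z)]\le\tfrac1n\,\mathbb E\|x_{\rm in}-z\|_a^2+4|a|.\tag{2}$$

*Proof.* In the variables $x^i/\sqrt{a_i}$, a stage is ordinary projected SGD with stepsizes $h_s\le1$ and second moment at most $|a|$. Inequality (1) is then the usual one-step estimate.

For (2) we use Lemma 2 of Attia and Koren (2025), which follows Zamani and Glineur (2025) and Liu and Zhou (2024). It states that $n$ steps of projected SGD on a convex function, with second moment at most $G^2$, satisfy for every feasible $z$
$$\mathbb E[f(x_{n+1})-f(z)]\le\frac{\|x_1-z\|^2}{2\sum_sh_s}+2G^2\sum_{s=1}^n\frac{h_s^2}{\sum_{r=s}^nh_r}.$$
Here $\sum_sh_s\ge n/2$, and each term of the last sum is at most $2/n$. Apply this conditionally on the past. ∎

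One stage with $n=T$ and $a_i=\rho_i/\sqrt{PT}$ has price at most $5k\sqrt P$, by (2). Fixed stepsizes with averaging give the same order. Thus $\sqrt P$ is the baseline that annealing has to beat.

## 3 Lower bounds

**Theorem 1.** *For every $k\ge2$ there is $c_k>0$ such that the following holds for all $P\ge1$ and $T\ge T_0(k,P)$.*

1. *Every schedule has price at least $c_kP^{\frac12-2^{1-k}}$.*
2. *Every non-increasing schedule has price at least $c_k\sqrt P$.*

*Each bound is witnessed by one of $k$ instances that do not depend on the schedule. In the $j$-th instance, $\rho_j=P$ and all other $\rho_i$ equal $1$. The objectives are $\frac1{2P}$-smooth, and their dimension depends only on $k$.*

All actual stepsizes are at most $P$, which is half the inverse of the smoothness constant. So the loss is not caused by unstable steps, and it also occurs in the smooth setting of Attia and Koren.

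### 3.1 The hard instances

Fix an integer $L\ge1$ and numbers $0<\epsilon_0\le\delta_0$, all independent of $T$. Set
$$q=P^{1/L},\qquad\epsilon=\epsilon_0/\sqrt T,\qquad\delta=\delta_0/\sqrt T,\qquad\Lambda=4k(L+1).$$
In this section, $o(1)$ refers to $T\to\infty$ and is uniform over schedules.

Instance $j$ has a coordinate $\theta_{i,\ell}\in[0,1]$ for every $i\ne j$ and $0\le\ell\le L$, and one more coordinate $\theta_{j,L}\in[0,1]$. The coordinate $\theta_{i,\ell}$ belongs to group $i$. It is stored as the Euclidean variable $(\rho_iq^{-\ell})^{1/2}\theta_{i,\ell}$, whose range has length at most one. Group $j$ also contains a variable $y$ in the unit disk of $\mathbb R^2$. Initially all $\theta_{i,\ell}=1$ and $\|y\|=1$. On the whole space, define
$$F=\max\Big\{\epsilon\max_{i,\ell}\theta_{i,\ell},\ \ \delta\Big(\Lambda\|y\|-\sum_{i,\ell}\theta_{i,\ell}\Big)\Big\},\qquad f(x)=\min_{x'}\Big\{F(x')+\frac{\|x-x'\|^2}{4P}\Big\}.$$

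The function $F$ is convex and $O(T^{-1/2})$-Lipschitz. By standard properties of the Moreau envelope:

- $f$ is convex and $\frac1{2P}$-smooth;
- $F-O(1/T)\le f\le F$;
- $\nabla f(x)\in\partial F(x')$ for some $x'$ with $\|x-x'\|=o(1)$.

Since $F(0)=0$,
$$f(x)-f(x^\star)\ge\epsilon\big(\max_{i,\ell}\theta_{i,\ell}-o(1)\big).\tag{3}$$

The oracle returns $\nabla f$ plus a unit vector in the $y$-plane that is orthogonal to $y$ and has a uniformly random sign. At $y=0$, any fixed direction is used. The coordinates therefore evolve by
$$\theta_{i,\ell}\leftarrow\Pi_{[0,1]}\big(\theta_{i,\ell}-q^\ell\eta_{t,i}\,\partial f/\partial\theta_{i,\ell}\big),\qquad\text{where }\ \partial f/\partial\theta_{i,\ell}\le\epsilon.\tag{4}$$
By rotational symmetry, $\nabla_yf$ is parallel to $y$, and its norm is at most $\Lambda\delta$. Hence $\theta$ and $s_t=\|y_t\|^2$ evolve deterministically. With $a_t=P\eta_{t,j}$,
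$$s_{t+1}\ge\min\{1,\ s_t+a_t^2-2\Lambda\delta a_t\}\ge\min\{1,\ s_t+\tfrac12a_t^2-2\Lambda^2\delta^2\}.\tag{5}$$

For large $T$, all squared group diameters and second moments are at most $L+5$. Dividing the variables and the oracle by $\sqrt{L+5}$, and $f$ by $L+5$, gives a normalized instance with the same dynamics and smoothness. We absorb this factor into $c_k$.

We run a given schedule on all $k$ instances. Group $j$ is initially *hot*. It turns *cold* at the first step at which $s_t<\frac14$ in instance $j$, turns hot again at the next step at which $s_t\ge\frac34$, and so on. Partition the steps into maximal intervals on which no group changes status. For such an interval $I$, let $\sigma_i(I)=\epsilon\sum_{t\in I}\eta_{t,i}$.

A *shape for $j$* is a vector $R\in\{0,\dots,L\}^k$ with $R_j=L$. Its *height* in instance $j$ and its *mass* in $I$ are
$$v^j_R=\min\{\theta_{i,\ell}:\ \ell\ge R_i\},\qquad p_R(I)=\min_iq^{R_i}\sigma_i(I).$$
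Heights are monotone in $R$, and $v^j_{\min(R,R')}=\min\{v^j_R,v^j_{R'}\}$.

### 3.2 Proof of Theorem 1

We need two lemmas. The first describes the dynamics and is proved in Section 3.3.

**Lemma 2.** *The following hold for large $T$.*

- *(a) There are at most $N$ intervals, where $N$ depends on neither $T$ nor the schedule.*
- *(b) The sum of $\sigma_j(I)$ over the intervals in which $j$ is cold is at most $2\epsilon_0(1+\Lambda\delta_0)/P+o(1)$.*
- *(c) Over an interval $I$, the height $v^j_R$ decreases by at most $p_R(I)+o(1)$.*
- *(d) If $j$ is hot in $I$, no coordinate $\theta_{i,\ell}$ of instance $j$ decreases. Moreover, $v^j_R$ either ends at $1$ or increases by at least $(\delta/\epsilon)\,p_R(I)$.*

The second lemma concerns the following game.

**The timer game.** Positions are vectors $w^t\in\{0,\dots,L\}^k$, starting from $w^0=0$. Timer $j$ is *stopped* if its entry is zero and *running* otherwise. Move $t$ starts a stopped timer $j$. If $j$ became stopped at position $d$, the new position is
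$$w^t_j=L,\qquad w^t_i=\Big(\min_{d\le s<t}w^s_i-1\Big)_+\quad(i\ne j).\tag{6}$$
In words, the timers started after $j$ stopped are reset to zero, and the other running timers tick down. The game is won when all timers are running.

**Lemma 3.** *The timer game cannot be won if $L\le2^{k-2}$. It can be won if $L=2^{k-2}+1$.*

The proof is in Appendix A. Call the position that would result from starting a stopped timer $j$ its *demand*. It is a shape for $j$, and it vanishes on every other stopped timer.

Let $\chi_i(R)$ be the vector $(R-1)_+$ with its $i$-th entry replaced by $L$. Suppose that a move leads to a position $R$ with $R_i=0$. By (6), the new demand of $i$ is $\chi_i(R)$ if $i$ was running. Otherwise it is the minimum of $\chi_i(R)$ and the old demand.

*Proof of Theorem 1, part 1.* Take $L=2^{k-2}$, and set
$$K=(L+1)^k,\qquad A=3kK^2+1,\qquad\epsilon_0=c\sqrt{P/q},\qquad\delta_0=Aq\epsilon_0.$$
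There are at most $K$ shapes for each $j$. The bound in Lemma 2(b) is at most $2c+2\Lambda Ac^2+o(1)$. Choose $c=c(k)>0$ so that this is at most $\kappa=1/(8k^2K^2)$ for large $T$. Let $M=24kK^2N$, and take $T$ so large that the $o(1)$ in Lemma 2(c) is at most $1/M$.

*The invariant.* We play $M/2$ copies of the timer game and discard some of them along the way. A *slot* is a triple $(j,\chi,m)$, where $\chi$ is a shape for $j$ and $m\in\{1,\dots,M\}$. At every boundary between intervals, we maintain the following.

> In each remaining copy, each stopped timer $j$ holds a slot $(j,\chi,m)$, and its demand $R$ satisfies $R\le\chi$ and $v^j_R\ge m/M$. No slot is held twice.

In particular, a held slot satisfies $v^j_\chi\ge m/M$. Initially all heights equal one. So in copy number $m$, timer $j$ can hold $(j,R,m)$, where $R$ is its demand.

Consider an interval $I$, and abbreviate $p_R=p_R(I)$. A stopped timer *fails* if its inequality $v^j_R\ge m/M$ is false at the end of $I$. For a fixed pair $(j,R)$, Lemma 2(c) confines the failing values of $m$ to an interval of length at most $Mp_R+1$. The number of failures of type $(j,R)$ is therefore at most
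$$K(Mp_R+2).\tag{7}$$

*Discarding copies.* Discard a copy if it has a failure of type $(j,R)$ such that either $Mp_R<1$, or some group $i$ with $R_i=0$ is cold in $I$. In the second case $p_R\le\sigma_i(I)$. By (7) and Lemma 2(a,b), the number of copies discarded during the whole run is at most
$$kK^2(3N+Mk\kappa)=M/4 .$$

*Making moves.* Consider a remaining copy with a failure of type $(j,R)$. Each of its other stopped timers $i$ has $R_i=0$. So group $i$ is hot, and timer $i$ does not fail, by Lemma 2(d). In this copy, start timer $j$ and release its slot. The position becomes $R$. Each timer $i$ with $R_i=0$ now requests a free slot $(i,\chi,m)$ with $\chi=\chi_i(R)$ and $m\le Mv^i_\chi$, where the height is taken at the end of $I$.

We claim that all requests can be met. Fix a requested pair $(i,\chi)$, and note that group $i$ is hot. Every $R$ that causes such a request satisfies $\chi\ge R-1$, and hence $qp_\chi\ge p_R\ge1/M$. By (7), there are at most $3kK^2Mqp_\chi$ such requests. There are two cases.

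- If $v^i_\chi$ ends at $1$, all $M$ slots $(i,\chi,m)$ qualify. At most $M/2$ are held, and at most $M/2$ are requested.
- Otherwise $v^i_\chi$ rose by at least $Aqp_\chi$, by Lemma 2(d). The slots above its initial height are free. At least $AMqp_\chi-1\ge3kK^2Mqp_\chi$ of them qualify.

A timer that now holds two slots keeps one with the smaller $m$. Its new demand is the minimum of its old demand and $\chi$, so the invariant is restored.

*Conclusion.* At the end, at least $M/4$ copies remain. By Lemma 3, each has a stopped timer. Some pair $(j,\chi)$ thus appears in at least $M/(4kK)$ held slots, all with different $m$. Hence
$$v^j_\chi\ge\frac1{4kK}.\tag{8}$$
Since $\epsilon_0=cP^{1/2-2^{1-k}}$, the claim follows from (3). ∎

*Proof of Theorem 1, part 2.* Take $L=1$ and $\epsilon_0=\delta_0=\sqrt{P/(4\Lambda)}$. Let $t_i$ be the first step at which group $i$ is cold, or $T+1$ if there is none.

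If $t_i\le T$, then $s_t$ decreased at an earlier step in instance $i$. By (5), that step had $P\eta_{t,i}<2\Lambda\delta$. Since the schedule is non-increasing, this inequality holds for all $t\ge t_i$.

Choose $j$ with the largest $t_j$, and any $i\ne j$. In instance $j$, the coordinate $\theta_{i,0}$ equals $1$ until step $t_j$, by Lemma 2(d). By (4), it subsequently decreases by at most $\epsilon T\cdot2\Lambda\delta/P=\frac12$. Now apply (3). ∎

**Remark.** Padding a prefix of a schedule with zeros shows that, at every time, (8) holds for some $(j,\chi)$. So the sum of all coordinates $\theta_{i,\ell}$ over the $k$ instances is always at least $1/(4kK)$. This inequality is linear. Part 1 therefore extends, with a smaller $c_k$, to averages of the iterates with predetermined nonnegative weights, and to random schedules drawn independently of the run.

### 3.3 Proof of Lemma 2

Let $W=2\Lambda^2\delta_0^2$. By (5), the total decrease of $s_t$ during the run is at most $W$. Each passage from hot to cold requires a decrease of at least $\frac12$. This proves (a).

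The quantity $s_{t+1}-s_t+2\Lambda^2\delta^2$ is always nonnegative. At a cold step, where $s_t<\frac34$, it is at least $\min\{\frac14,\frac12a_t^2\}$. Therefore
$$\sum_{t\text{ cold}}\min\{\tfrac14,\tfrac12a_t^2\}\le W+1 .$$
At most $4(W+1)$ cold steps have $a_t^2>\frac12$. They contribute $o(1)$ to $\epsilon\sum_t\eta_{t,j}$, because $\eta_{t,j}\le1$. By Cauchy–Schwarz, the other cold steps contribute at most
$$\frac\epsilon P\sqrt{2T(W+1)}\le\frac{2\epsilon_0(1+\Lambda\delta_0)}P .$$
This proves (b).

For (c), let $v$ be the initial height, and let $i$ attain the minimum defining $p_R(I)$. By (4), $\theta_{i,R_i}\ge v-p_R(I)$ throughout $I$, so the largest coordinate obeys the same bound. A subgradient of $F$ can be positive in a $\theta$-coordinate only if that coordinate is maximal. Since $\nabla f(x)\in\partial F(x')$ with $\|x-x'\|=o(1)$, a coordinate can decrease only when it is within $o(1)$ of the largest one. It then decreases by at most $P\epsilon=o(1)$. Hence every coordinate that starts at or above $v$ stays at or above $v-p_R(I)-o(1)$.

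For (d), a hot step has $\|y\|\ge\frac12$. At $x'$, the $y$-component therefore has norm at least $\frac13$, and all $\theta$-coordinates are at most $1+o(1)$. There are at most $k(L+1)-1$ such coordinates, so the second term of $F$ strictly exceeds the first. Thus $\partial f/\partial\theta_{i,\ell}=-\delta$. By (4), over $I$ each $\theta_{i,\ell}$ either reaches $1$ or rises by $(\delta/\epsilon)q^\ell\sigma_i(I)$. ∎

## 4 Two groups

For $k=2$, part 1 of Theorem 1 gives only a constant. We show that a non-monotone schedule does avoid a polynomial price.

Let $J=\lceil\log_2P\rceil$. List the grid $\{0,\dots,J\}^2$ in *zigzag order*: traverse the anti-diagonals $w_1+w_2=0,1,\dots,2J$ in alternating directions. For each grid point $w$, run one stage of length $n$ with base
$$a_i=\rho_i\cdot\gamma2^{-w_i},\qquad\text{where }\ n=\Big\lfloor\frac T{(J+1)^2}\Big\rfloor,\quad\gamma=\frac1{\sqrt{n(J+1)}}.$$
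The schedule itself uses $\gamma2^{-w_i}$ and does not depend on $\rho$. Here and below, leftover steps have stepsize zero. The product of the two bases decays while their ratio swings back and forth.

**Theorem 2.** *For $P\ge2$ and $T\ge(J+1)^2$, the zigzag schedule has price $O(\log^{5/2}P)$.*

*Proof.* Let $\ell_i=\lceil\log_2\rho_i\rceil$, and call a stage *safe* if $w\ge\ell$. We have $a_i\le\gamma$ if $w_i\ge\ell_i$, and $a_i>\gamma2^{\ell_i-w_i-1}$ always.

By (2) with $z=x^\star$, the expected error after stage $\ell$ is at most $4/(n\gamma)+8\gamma$. The final stage $(J,J)$ is safe. It remains to bound the growth of the error from each safe stage to the next. If the two are adjacent, (2) with $z=x_{\rm in}$ bounds the growth by $8\gamma$.

*The geometry of an excursion.* Otherwise, the two safe stages are separated by a run of unsafe stages, which we call an *excursion*. These stages come after $\ell$, so they satisfy $w_1+w_2\ge\ell_1+\ell_2$. If $w_1<\ell_1$, then $w_2>\ell_2$. The next stage then has $w_2\ge\ell_2$, because consecutive grid points differ by at most one in each coordinate. So the same group, say group 1, is unsafe throughout the excursion. The following safe stage $w'$, with base $a'$, has $w_1'=\ell_1$.

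Every anti-diagonal from $\ell_1+\ell_2$ onward contains a nonempty consecutive set of safe points. Hence there are at most $2J+1$ excursions, and each lies, together with its $w'$, in two consecutive anti-diagonals. An excursion thus has at most $2(J+1)$ stages, and each of them satisfies
$$a_2\le\gamma<a_1,\qquad a_1a_2\le2a_1'a_2'\le2\gamma a_2'.\tag{9}$$
Each value of $w_1$ occurs at most twice. Summing over the stages of the excursion,
$$\sum\frac{a_2}{a_1}\le2\gamma a_2'\sum\frac1{a_1^2}\le\frac{6a_2'}\gamma.\tag{10}$$

*The damage and its repair.* Let $e$ be the expected error at the start of the excursion. Among the iterates from that point up to the input of stage $w'$, let $z$ be the last one whose expected error is at most $e$. Its index is deterministic. From $z$ to the end of the excursion, the middle term of (1) is nonpositive.

Sum (1) over the part of a stage that follows $z$, and bound the distance in group 1 by one. This shows that $\mathbb E\|x^2-z^2\|^2$ grows during the stage by at most $a_2/a_1+na_2|a|$. By (9), $na_2|a|\le4n\gamma a_2'$. Using (10) and $a_1'>\gamma/2$, the input of stage $w'$ satisfies
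$$\mathbb E\|x_{\rm in}-z\|^2_{a'}\le\frac8\gamma+8(J+1)n\gamma .$$
By (2), the expected error after stage $w'$ is at most $e+8/(n\gamma)+8(J+2)\gamma$.

Adding all contributions, the final expected error is
$$O\Big(\frac{J+1}{n\gamma}+(J+1)^2\gamma\Big)=O\Big(\frac{(J+1)^{5/2}}{\sqrt T}\Big).\qquad∎$$

## 5 Three or more groups

**Theorem 3.** *For every $k\ge2$ there is a constant $C_k$, and for every $\xi>0$ there is a constant $C_\xi$, such that for all $P\ge2$,*
$$V_k(P)\le C_kP^{\frac12-\frac1{2^{k-1}+4}}\qquad\text{and}\qquad V_3(P)\le C_\xi P^{\frac14+\xi}.$$

Together with Theorem 1, this determines the exponent for three groups.

**Corollary 4.** $V_3(P)=P^{1/4+o(1)}$ *as $P\to\infty$.*

### 5.1 Proof of Theorem 3

We use a refinement of the timer game in which a repair takes $\mu$ small steps. For positive integers $L$ and $\mu$, an *$(L,\mu)$-plan* is a sequence $(w^t,b^t)_{t=0}^S$ with $w^t\in\mathbb Z^k_{\ge0}$ and $b^t\in\{0,\dots,\mu\}^k$ that has two properties.

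- We have $w^0=0$, $b^t\le w^t$ for all $t$, and $b^S=(\mu,\dots,\mu)$.
- Whenever $b^r_j<\mu$, the first $t>r$ with $b^t_j>b^r_j$ satisfies
$$b^t_j=b^r_j+1,\qquad w^t_j\le L+b^r_j,\qquad w^t_i\le(w^r_i-1)_+\quad(i\ne j).\tag{11}$$

**Lemma 4.** *If an $(L,\mu)$-plan for $k$ groups exists, then $V_k(P)\le CP^{\frac L{2(L+\mu)}}$ for all $P\ge2$, where $C$ depends only on the plan.*

**Lemma 5.** *For three groups, a $(\mu+3,\mu)$-plan exists for every $\mu\ge1$.*

Lemma 4 is proved in Section 5.2 and Lemma 5 in Appendix B.

*Proof of Theorem 3.* By (6), a winning play of the timer game is an $(L,1)$-plan, with $b^t=\min(w^t,1)$. Lemmas 3 and 4 with $L=2^{k-2}+1$ give the first bound. Lemmas 4 and 5 give the exponent $\frac{\mu+3}{4\mu+6}$ for three groups, which tends to $\frac14$. ∎

### 5.2 Proof of Lemma 4

Set
$$\lambda=P^{1/(L+\mu)},\qquad n=\lfloor T/(S+1)\rfloor,\qquad\epsilon=\lambda^{L/2}/\sqrt n.$$
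Run stages $t=0,\dots,S$ of length $n$ with bases $a^t_i=\rho_i\cdot\epsilon\lambda^{-L-w^t_i}$.

For the analysis, write $\rho_i=\lambda^{\nu_i}$ and $m_i=\lceil\nu_i-L\rceil\le\mu$. Define
$$H^t=\max_j(m_j-b^t_j)_+,\qquad\Delta^t_i=\min\{1,\ n\epsilon\lambda^{H^t}a^t_i\}=\lambda^{-(w^t_i-H^t-\nu_i)_+}.$$
Then $H^S=0$. Since $b^t\le w^t$, we also have $|a^t|\le k\epsilon\lambda^{H^t}$. We will show that $H^t$ controls the error after stage $t$, and that $\Delta^t_i$ controls the squared displacement of group $i$ during it.

**Claim.** *If $r<t$ and $H^s>H^t$ for all $r\le s<t$, then $\Delta^r\le\Delta^t$.*

Since $H^r>0$, we have $H^r=m_j-b^r_j$ for some $j$. Since $H^t<H^r$, the first $r'>r$ with $b^{r'}_j>b^r_j$ satisfies $r'\le t$. We apply (11) to the pair $r,r'$.

- The first condition gives $H^{r'}\ge H^r-1$.
- The second gives $w^{r'}_j\le L+m_j-1<\nu_j$, so $\Delta^{r'}_j=1$.
- For $i\ne j$, the third gives either $w^{r'}_i=0$, in which case $\Delta^{r'}_i=1$, or $w^{r'}_i-H^{r'}\le w^r_i-H^r$.

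Hence $\Delta^r\le\Delta^{r'}$. Repeating the argument from $r'$ until $t$ is reached proves the claim.

Let $X_t$ be the output of stage $t$. By convention, set $X_{-1}=x^\star$ and $H^{-1}=0$. We prove by induction on $t$ that
$$\mathbb E[f(X_t)-f(x^\star)]=O(\epsilon\lambda^{H^t}),\qquad\mathbb E\|X^i_t-X^i_{t-1}\|^2=O(\Delta^t_i),\tag{12}$$
with constants that depend only on $t$ and $k$.

Let $s\in[-1,t-1]$ be the last index with $H^s\le H^t$, and put $z=X_s$. The expected error of $z$ is $O(\epsilon\lambda^{H^t})$. The input of stage $t$ satisfies
$$\mathbb E\|x^i_{\rm in}-z^i\|^2=O(\Delta^t_i).$$
For $t=0$, this holds because $\Delta^0_i=1$. For $t\ge1$, it follows from the triangle inequality, the induction hypothesis and the claim. Consequently $\mathbb E\|x_{\rm in}-z\|^2_{a^t}=O(n\epsilon\lambda^{H^t})$, and (2) gives the first part of (12).

Next, sum (1) over the stage and use $f\ge f(x^\star)$. This gives $\mathbb E\|X_t-z\|^2_{a^t}=O(n\epsilon\lambda^{H^t})$. Together with the diameter bound, it yields $\mathbb E\|X^i_t-z^i\|^2=O(\Delta^t_i)$. The second part of (12) follows from the triangle inequality.

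At $t=S$, the expected error is $O(\epsilon)=O\big(P^{L/(2(L+\mu))}/\sqrt T\big)$. ∎

## 6 Conclusion and limitations

For general convex objectives, the tuning robustness of decaying schedules is specific to a single learning rate. With two rates it can be recovered, up to logarithms, but only by a non-monotone schedule. With three or more rates every schedule pays a polynomial price, and the possible improvement in the exponent $\frac12$ is exponentially small in the number of groups.

The lower bounds are worst-case statements for large $T$, and their constants deteriorate with $k$. They do not cover momentum, gradient-dependent stepsizes, or checkpoint selection by validation. The upper bounds assume that the range $P$ is known, as it is in a grid search, and the constants in Theorem 3 are large. We have not determined the optimal power of the logarithm for $k=2$ or the exact exponent for $k\ge4$.

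## References

- A. Attia and T. Koren. Learning rate annealing improves tuning robustness in stochastic optimization. arXiv:2503.09411, 2025.
- G. Blanc, N. Gupta, G. Valiant, and P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*, 2020.
- Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. *COLT*, 2024.
- C. Cheng, D. Levy, and J. C. Duchi. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455, 2019.
- A. Defazio, A. Cutkosky, H. Mehta, and K. Mishchenko. Optimal linear decay learning rate schedules and further refinements. arXiv:2310.07831, 2024.
- J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.
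- J. Howard and S. Ruder. Universal language model fine-tuning for text classification. *ACL*, 2018.
- R. Jiang, D. Maladkar, and A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. arXiv:2406.04592, 2024.
- G. Kornowski and O. Shamir. Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870, 2026.
- Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*, 2024.
- I. Loshchilov and F. Hutter. SGDR: Stochastic gradient descent with warm restarts. *ICLR*, 2017.
- O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.
- L. N. Smith. Cyclical learning rates for training neural networks. *WACV*, 2017.
- M. Streeter and H. B. McMahan. Less regret via online conditioning. arXiv:1002.4862, 2010.
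- Y. You, I. Gitman, and B. Ginsburg. Large batch training of convolutional networks. arXiv:1708.03888, 2017.
- M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. *SIAM Journal on Optimization*, 2025.

## Appendix A. Proof of Lemma 3

List the timers by the time of their last change of status, earliest first. A timer started by a move precedes those stopped by the same move, and other ties are broken arbitrarily. Read the list as a $k$-digit binary number $Z$, with running timers as ones and the first digit most significant. The game is won when $Z=2^k-1$. The *age* of a running timer is $L$ minus its value.

Split each move into two parts.

1. Timer $j$ starts, and the running timers listed after it are reset. Suppose there are $m$ of them. The part of the list that began at $j$ now consists of some zeros, then $j$, then $m$ zeros. Its value changes from at least $2^m-1$ to $2^m$. So $Z$ increases by at most one, and by exactly one if $j$ was the last stopped timer in the list.
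2. The other running timers age by one. Only the first of them can reach age $L$. If it does, it *expires* and moves to the end of the list as a zero. Then $Z=2^p+r$, with $r<2^p$, becomes $2r<Z$.

Call the first timer in the list the *leader*. When the leader is running and has age $a$, put $e=Z-2^{k-1}-a$.

**The case $L\le2^{k-2}$.** We show by induction that $e\le0$ whenever the leader is running. Consider a move.

- If the leader was stopped before the move, then $Z\le2^{k-1}$ after it.
- If the leader was running and does not expire, then $e$ does not increase.
- If the leader expires, then $r\le L$, so the new value is $Z\le2L\le2^{k-1}$.

Therefore $Z\le2^{k-1}+L-1<2^k-1$ at all times.

**The case $L=2^{k-2}+1$.** Always start the last stopped timer in the list. Then the age of each running timer is at most the value of the digits after it. Indeed, both start at zero, both increase by one in each move that the timer survives, and an expiry doubles the latter. So every running timer other than the leader has age less than $2^{k-2}$ and does not expire.

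It follows that $Z$ counts up to $2^{k-1}$, at which point $e=0$. The value of $e$ is constant while the leader keeps running. If the leader expires before the game is won, then $r=L+e=2^{k-2}+1+e$. So the second timer is running, and its age is at most $1+e$. It becomes the leader, and $Z$ becomes $2^{k-1}+2+2e$. Thus each expiry increases $e$ by at least one. Since $e<2^{k-1}$, the game is eventually won. ∎

## Appendix B. Proof of Lemma 5

Let $U=\mu+2=L-1$. Starting from $w^0=b^0=0$, we build the plan from the following operation.

**Lifts.** A *lift* of group $j$, with integer budgets $B_i$ for $i\ne j$, appends one stage for each $\beta=b_j+1,\dots,\mu$, where $b_j$ is the current value. In that stage,
$$b_j=\beta,\qquad w_j=U+\beta,\qquad w_i=(B_i-\beta)_+,\qquad b_i\leftarrow\min\{b_i,w_i\}\quad(i\ne j).$$
A lift may be empty. It is *legal* if $B_i\le w^r_i+b^r_j$ for both $i\ne j$ and every stage $r$ with $b^r_j<\mu$ since the previous lift of $j$, or since the beginning if there was none. Nonpositive budgets always meet this condition.

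A sequence of legal lifts that ends with $b=(\mu,\mu,\mu)$ is a plan. For a stage $r$ inside a lift of $j$, condition (11) holds at the next stage. Outside the lifts of $j$, the value $b_j$ does not increase. For a stage $r$ there, the relevant $t$ is the stage with $\beta=b^r_j+1$ in the next lift of $j$, and legality gives (11).

**Rounds.** For $u\ge0$, *round $u$* consists of three lifts:

- (A) lift group 1, with $B_2=u$ and $B_3=u-\mu-1$;
- (B) lift group 2, with $B_1=U+u$ and $B_3=0$;
- (C) lift group 1, with $B_2=2\mu$ and $B_3=0$.

After each round we rename the groups, so that the old $(3,1,2)$ become the new $(1,2,3)$.

Suppose that a round starts with $b_2=\mu$.

- In (A), $b_2<\mu$ implies $b_2=w_2$, and so $w_1+b_2\ge U+u$. Hence (B) is legal. It is empty if $u\ge2\mu$.
- In (B), $w_1=U+u-\beta\ge u+2$, and $b_1<\mu$ implies $w_2+b_1=2U+u\ge2\mu$. Hence (C) is legal. It is empty if $u+2\ge\mu$.
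- In (C), $w_2\ge\mu$.

The round therefore ends with $b_1=b_2=\mu$. After renaming, the next round starts with $b_2=b_3=\mu$.

Now suppose that round $u$ starts with $b_2=b_3=\mu$. We check that lift (A) of round $u+1$ is legal. In the names of round $u$, we need every stage of round $u$ with $b_3<\mu$ to satisfy
$$w_1+b_3\ge u+1,\qquad w_2+b_3\ge u-\mu .$$

- In (A), such a stage has $b_3=w_3$. So $w_1+b_3\ge U+u-\mu-1=u+1$, and $w_2\ge u-\mu$.
- In (B), we have $u<2\mu$. So $w_1\ge u+2$, and $w_2>\mu>u-\mu$.
- In (C), we have $u+2<\mu$. So $w_1>\mu>u+1$, and $w_2\ge\mu>u-\mu$.

**The plan.** First lift group 2 with zero budgets, and run round $0$ once. All these lifts are legal, since the budgets of (A) are nonpositive in round $0$. After renaming, $b_2=b_3=\mu$.

Then run rounds $0,1,\dots,3\mu+1$. They are legal by the checks above. In the last round, lift (A) keeps $w_2,w_3\ge\mu$, and lifts (B) and (C) are empty. The sequence thus ends with $b=(\mu,\mu,\mu)$. ∎
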